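# A short proof of large support for nonparametric Bayes dynamic models of relational data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durante and Dunson (2013) model a time-varying network through dot products of latent Gaussian processes. Their main theorem states that the prior charges every uniform neighborhood of every continuous trajectory of log-odds. We give a short, self-contained proof. Completing a square yields latent coordinates that are affine in the target, and the Weierstrass theorem shows that the prior reaches them. The proof needs no matrix decomposition, covering argument or Gaussian support theorem, and it works with one latent dimension fewer than the original statement. The theorem concerns the off-diagonal entries, which are the only ones in the likelihood. If the diagonal is included, as in the printed formula, it fails for some targets, and we determine exactly which.

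## 1. Introduction

Latent space models (Hoff et al., 2002) explain the links among $V$ units by giving each unit a position in $\mathbb R^H$. In the dynamic model of Durante and Dunson (2013), the positions follow Gaussian processes and the log-odds of a link is a baseline plus a dot product. Their Theorem 3 justifies calling this model nonparametric: for $H\ge V$, the prior gives positive probability to every uniform neighborhood of every continuous log-odds trajectory.

The original argument parallels that of Fox and Dunson (2011) for covariance regression. It covers the time domain by small balls, uses the support of the Wishart distribution at their centers, and recombines the local events. It has a gap, since it uses only continuity of the paths and their law at a single time. Both properties are shared by processes with constant paths, for which the conclusion is false. The accompanying factorization also takes square roots of eigenvalues that may be negative.

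The model was published in Durante and Dunson (2014), and support results for its extensions appear in Durante et al. (2017) and Kampe et al. (2024). As we recall it, the argument in the 2014 and 2017 papers combines a matrix factorization and triangle inequalities with a quoted support theorem for Gaussian processes (Ghosal and Roy, 2006; see also Tokdar and Ghosh, 2007). This reduction to the latent processes is the closest antecedent of our proof, and we claim no credit for it. A complete proof along these lines needs a factorization that is continuous in time, such as a matrix square root after enlarging the diagonal. It also needs the support theorem, which is usually derived from the reproducing kernel Hilbert space of the process (van der Vaart and van Zanten, 2008).

We remove both requirements. Since the prior only has to reach an open set, an approximate factorization is enough, and the explicit matrix $mI+L(t)/m$ provides one, where $L(t)$ is the strictly lower triangular part of the target. The probabilistic step is proved directly from a power series, using classical ingredients. The expansion of the squared exponential kernel is well known (Minh et al., 2006; Karvonen and Oates, 2026), as is the associated random series (see, e.g., Qaqish et al., 2026). Its use with polynomial approximation follows Steinwart (2001), and splitting a random series into a head and an independent tail is a standard way to find its support.

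Section 2 sets out the model, the factorization and the support results, and Section 3 discusses their scope. The proof of the main theorem is completed in the Appendix.

## 2. Dynamic Latent Space Model

### 2.1 Notation and Motivation

Fix $V\ge2$, a finite latent dimension $H$, and a nonempty compact set of times $\mathcal T\subset\mathbb R$. For $i>j$, the link $y_{ij,t}=y_{ji,t}$ is Bernoulli with probability $\pi_{ij}(t)=1/\{1+e^{-s_{ij}(t)}\}$. The log-odds $s_{ij}(t)$ are the entries of

$$S(t)=\mu(t)1_V1_V'+X(t)X(t)', \tag{1}$$

where $\mu(t)$ is a scalar and $X(t)=[x_{ih}(t)]$ is $V\times H$.

We write $C(\mathcal T)$ for the continuous real functions on $\mathcal T$, with supremum norm $\|\cdot\|_\infty$. For matrices, $\|\cdot\|_2$ is the Frobenius norm. The support statements below are the same for any other matrix norm.

Let $A^\circ$ denote the matrix $A$ with its diagonal set to zero. Only $S(t)^\circ$ enters the likelihood, and Durante and Dunson (2013, Section 2.1) exclude the diagonal from their model. Their displayed statements do not record this convention. We make it explicit in Theorem 3 and treat the full matrix in Theorem 5.

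### 2.2 Latent space representation

The only algebra needed for the main theorem is the following.

**Proposition 1.** *Let $H\ge V-1$ and let $S^*(t)$ be a continuous symmetric $V\times V$ matrix function on $\mathcal T$. For every $\epsilon>0$ there is a continuous $V\times H$ matrix function $X^*(t)$ with*

$$\sup_{t\in\mathcal T}\|\{X^*(t)X^*(t)'-S^*(t)\}^\circ\|_2<\epsilon .$$

**Proof.** Let $L(t)$ be the strictly lower triangular part of $S^*(t)$, so that $L+L'=(S^*)^\circ$. For $m>0$,

$$\Big(mI+\frac Lm\Big)\Big(mI+\frac Lm\Big)'=m^2I+(S^*)^\circ+\frac{LL'}{m^2}. \tag{2}$$

The first term on the right is diagonal. The last tends to zero uniformly as $m\to\infty$, because $L$ is bounded. Hence $mI+L/m$ satisfies the inequality for large $m$. Its last column is $(0,\dots,0,m)'$, which affects only the diagonal of (2). Delete that column and append $H-V+1$ zero columns to obtain $X^*$. ∎

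### 2.3 Prior Specification and Support

The prior of Durante and Dunson (2013) uses the shrinkage parameters of Bhattacharya and Dunson (2011). These are $\tau_h=\prod_{k\le h}\vartheta_k$, with independent $\vartheta_1\sim\mathrm{Ga}(a_1,1)$ and $\vartheta_k\sim\mathrm{Ga}(a_2,1)$ for $k\ge2$. Given $\tau=(\tau_1,\dots,\tau_H)$, the $1+VH$ processes

$$\mu\sim\mathrm{GP}\big(0,e^{-\kappa_\mu(t-u)^2}\big),\qquad x_{ih}\sim\mathrm{GP}\big(0,\tau_h^{-1}e^{-\kappa_X(t-u)^2}\big)$$

are independent. The constants $a_1,a_2,\kappa_\mu,\kappa_X$ are arbitrary positive numbers. As usual we take continuous versions of the processes, which the proof of Lemma 2 constructs. Write $\Pi_S$ and $\Pi_\pi$ for the induced priors on $S$ and $\pi$.

The parameters that bring $S$ close to a given target form an open set, and Proposition 1 shows that this set is not empty. Lemma 2 says that nothing more is required. Theorem 3 is the main theorem of Durante and Dunson (2013), with $H\ge V$ relaxed to $H\ge V-1$. Both are proved in the Appendix.

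**Lemma 2.** *The prior on $(\mu,X)$ gives positive probability to every nonempty open subset of $C(\mathcal T)^{1+VH}$.*

**Theorem 3.** *Let $H\ge V-1$. For every continuous symmetric $S^*(t)$ and every $\epsilon>0$,*

$$\Pi_S\Big(\sup_{t\in\mathcal T}\|\{S(t)-S^*(t)\}^\circ\|_2<\epsilon\Big)>0 .$$

The result passes to the link probabilities, including targets that take the values $0$ and $1$.

**Corollary 4.** *Let $H\ge V-1$. For every continuous symmetric $\pi^*(t)$ with entries in $[0,1]$ and every $\delta>0$,*

$$\Pi_\pi\Big(\sup_{t\in\mathcal T}\|\{\pi(t)-\pi^*(t)\}^\circ\|_2<\delta\Big)>0 .$$

**Proof.** Put $\eta=\min\{1/4,\delta/(2V)\}$. The number $\eta+(1-2\eta)\pi^*_{ij}(t)$ lies in $[\eta,1-\eta]$ and is within $\eta$ of $\pi^*_{ij}(t)$. Its logit $s^*_{ij}(t)$ is therefore continuous in $t$. The logistic function is $1/4$-Lipschitz, so

$$\|\{\pi(t)-\pi^*(t)\}^\circ\|_2\le\tfrac14\|\{S(t)-S^*(t)\}^\circ\|_2+\delta/2 .$$

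Apply Theorem 3 with $\epsilon=2\delta$. ∎

The diagonal cannot simply be restored in Theorem 3. If $v$ is a unit vector with $v'1_V=0$, then (1) gives

$$v'S(t)v=\|X(t)'v\|_2^2\ge0. \tag{3}$$

Thus $S(t)$ never comes within distance less than $1$ of the target $-I$, whatever the value of $H$. The next result shows that (3) is the only obstruction, and so establishes the full-matrix statement for every target for which it is true. It is proved in the Appendix and is not used for Theorem 3.

**Theorem 5.** *Let $H\ge V-1$ and let $S^*(t)$ be continuous and symmetric. Then*

$$\Pi_S\Big(\sup_{t\in\mathcal T}\|S(t)-S^*(t)\|_2<\epsilon\Big)>0\quad\text{for every }\epsilon>0$$

*if and only if $v'S^*(t)v\ge0$ for all $t\in\mathcal T$ and all $v$ with $v'1_V=0$.*

## 3. Discussion

The proof of Theorem 3 consists of identity (2) and one random series. Its only approximation theorem is that of Weierstrass, and its only probability inequality is Markov's. The shrinkage prior enters only through $0<\tau_h<\infty$, so any other prior on positive scales would serve equally well.

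The bound $H\ge V-1$ is sharp in Theorem 5. If $H\le V-2$, some unit vector $v$ is orthogonal to $1_V$ and to all columns of $X(t)$. Then $v'S(t)v=0$, and so $\|S(t)-I\|_2\ge1$. We do not claim that the bound is sharp in Theorem 3, where the diagonal is free. Like the original theorem, our results are qualitative and give no rate for the prior mass of small neighborhoods.

## 4. Appendix

**Proof of Lemma 2.** A nonempty open set contains a product of $1+VH$ open balls. The processes are independent given $\tau$, and a positive conditional probability has positive expectation. It therefore suffices to show that $\mathrm{pr}(\|f-g\|_\infty<r)>0$ for a single process $f\sim\mathrm{GP}(0,\sigma^2e^{-\kappa(t-u)^2})$, any $g\in C(\mathcal T)$ and any $\sigma,\kappa,r>0$.

Put

$$\phi_n(t)=\sigma\sqrt{(2\kappa)^n/n!}\;t^ne^{-\kappa t^2},\qquad n\ge0 .$$

Expanding $e^{2\kappa tu}$ gives $\sum_n\phi_n(t)\phi_n(u)=\sigma^2e^{-\kappa(t-u)^2}$. Since $\mathcal T$ is bounded, $\|\phi_n\|_\infty\le\sigma c^n/\sqrt{n!}$ for some $c$, so $\sum_n\|\phi_n\|_\infty<\infty$. Let $\xi_0,\xi_1,\dots$ be independent standard normals. As $\mathrm E|\xi_n|\le1$, the sum $\sum_n|\xi_n|\|\phi_n\|_\infty$ has finite mean. Hence $\sum_n\xi_n\phi_n$ converges uniformly almost surely to a continuous centered Gaussian process with the covariance of $f$, and we take it to be $f$.

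By the Weierstrass theorem, polynomials are dense in $C(\mathcal T)$. Approximating $e^{\kappa t^2}g(t)$ gives $b_0,\dots,b_N$ with $\|g-\sum_{n\le N}b_n\phi_n\|_\infty<r/3$. Appending zero coefficients, we may also assume $\sum_{n>N}\|\phi_n\|_\infty<r/3$. Then $\|f-g\|_\infty<r$ whenever both

$$\sum_{n\le N}|\xi_n-b_n|\,\|\phi_n\|_\infty<r/3\qquad\text{and}\qquad\sum_{n>N}|\xi_n|\,\|\phi_n\|_\infty<r/3 .$$

These two events are independent. The first has positive probability because $(\xi_0,\dots,\xi_N)$ has a positive density. The second has positive probability by Markov's inequality, because the sum has mean less than $r/3$. ∎

**Proof of Theorem 3.** Sums and products are continuous on $C(\mathcal T)$, so the pairs $(\mu,X)$ with $\sup_t\|\{S(t)-S^*(t)\}^\circ\|_2<\epsilon$ form an open set. By Proposition 1 it contains a pair $(0,X^*)$. By Lemma 2 it has positive probability. ∎

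**Proof of Theorem 5.** Suppose that $v'S^*(t)v=-\epsilon<0$ for some $t$ and some unit vector $v$ with $v'1_V=0$. Then (3) gives $\|S(t)-S^*(t)\|_2\ge\epsilon$ for every $(\mu,X)$, which proves necessity.

For sufficiency, the event in question is again open, so by Lemma 2 we only need one continuous pair $(\mu,X)$ in it. We center at the last unit, as in Schoenberg (1935). Suppress $t$, let $e_1,\dots,e_V$ be the standard basis, and put

$$B_{ij}=(e_i-e_V)'S^*(e_j-e_V),\qquad d_i=s^*_{iV}-s^*_{VV}.$$

Then $s^*_{ij}=s^*_{VV}+B_{ij}+d_i+d_j$ for all $i,j$, and $B_{iV}=d_V=0$.

By hypothesis $B=[B_{ij}]_{i,j<V}$ is positive semidefinite. For $\eta>0$, the Cholesky factor $R$ in $B+\eta I=RR'$ is therefore invertible. It is also continuous in $t$, since the Cholesky recursion only takes square roots of, and divides by, positive numbers. Let $r_1',\dots,r_{V-1}'$ be the rows of $R$, let $r_V=0$, and let $w=R^{-1}(d_1,\dots,d_{V-1})'$. Thus $r_i'w=d_i$ for every $i\le V$.

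The functions $x_i=r_i+w$ and $\mu=s^*_{VV}-w'w$ are continuous, and

$$\mu+x_i'x_j=s^*_{VV}+r_i'r_j+d_i+d_j=s^*_{ij}+\eta\,\mathbf 1(i=j<V).$$

Let $X$ have rows $x_i'$, padded with $H-V+1$ zeros. Then $\sup_t\|S(t)-S^*(t)\|_2=\eta\sqrt{V-1}$, which is less than $\epsilon$ for small $\eta$. ∎
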